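\documentclass{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{frontmatter}
\title{An augmented Lagrangian trust-region method with superconvergent hyperreduced models and optimal $O(\eps^{-3/2})$ complexity under Lipschitz first derivatives}
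\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wen and Zahr proved that a trust-region method with hyperreduced models built on the fly drives the criticality measure of an augmented Lagrangian subproblem to zero along a subsequence. We modify their method and determine its worst-case cost. If the residual and the outputs have Lipschitz first derivatives, the method finds an $\eps$-critical point after solving the high-dimensional model at $O(\eps^{-3/2})$ parameter values, with a constant independent of all dimensions. Methods that use only values and derivatives of the objective need order $\eps^{-2}$ evaluations on this class. With $p$ Lipschitz derivatives the exponent is $1+1/(2p)$ in place of $1+1/p$, and we prove that no deterministic projection-based method has a smaller one. Stability of the reduced models is proved rather than assumed, and no bound on model Hessians is needed. Under a constraint qualification, the same bound holds for the complete constrained problem, independently of the penalty parameter.
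\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
In design and control problems governed by partial differential equations (PDEs), each evaluation of the objective and the side constraints requires the solution of a large nonlinear system, the high-dimensional model (HDM). These solves usually dominate the cost, so their number is the natural measure of the efficiency of an optimization method.

Projection-based reduced-order models lower this number by replacing the HDM with its projection onto a space of previously computed solutions. Trust-region methods that build such models along the optimization path have been developed in \cite{AFS,ZF,QGVW,KMOSV,Ban,WZ23}, among others. Wen and Zahr \cite{WZ} extended the approach to problems with bounds and side constraints, using an augmented Lagrangian (AL) outer loop and models hyperreduced by the empirical quadrature procedure (EQP) \cite{YP}. Their main theorem \cite[Theorem~3]{WZ} states that, for a fixed multiplier and penalty parameter, the norm of the projected gradient has limit inferior zero. It assumes that the hyperreduced models are uniformly well posed and have bounded Hessians. It gives no rate and does not cover the outer loop.

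More is known for general trust-region methods. The inexact framework of \cite{KHRW} and its descendants now provide convergence of the criticality measure, local rates, and $O(\eps^{-2})$ bounds on the number of iterations needed to reach criticality $\eps$ \cite{BK23,BK24}; see also \cite{Antil}. Exact penalty methods attain the same order with side constraints when the penalty parameter stays bounded \cite{CGT}. These bounds cannot be improved by a method that treats the objective as a black box. For functions with Lipschitz $p$th derivative, a deterministic method that receives \emph{all} derivatives at each query point needs order $\eps^{-1-1/p}$ queries in high dimension \cite[Theorem~1]{CDHS}, and this order is attained \cite{BGMST}. To our knowledge, no analysis of reduced-order trust-region methods has gone below this barrier from smoothness alone.

We show that it can be passed. A reduced model evaluates the true nonlinear terms at an approximate state, and its output error is a product of primal and adjoint errors. Its accuracy is therefore not limited by the smoothness of the objective, as that of a Taylor model is. The ingredients have a long history. The product structure is the basis of adjoint error correction \cite{PG}, of two-sided interpolatory model reduction \cite{BBBG}, and of the error estimators in \cite{KMOSV,Ban}. Spaces of sensitivities were analyzed in \cite{FR,Por} and used for optimization in \cite{ZF,Ban}, and adjoint test spaces were used in \cite{KO}. Our infrequent update of the sensitivities follows the lazy Hessian strategy of \cite{DCJ}. What is new here is a gradient error estimate under minimal smoothness, its consequences for complexity, and a matching lower bound.

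This work makes three contributions. First, we construct hyperreduced models that are stable whenever the HDM is, and whose gradient error on a trust region of radius $\Delta$ is $O(\Delta^{2p})$ when the data have $p$ Lipschitz derivatives; a Taylor model gives $O(\Delta^p)$. Second, we prove that a trust-region method with these models solves an AL subproblem to tolerance $\eps$ using the HDM at $O(\eps^{-1-1/(2p)})$ parameter values, and we extend this to the constrained problem. For $p=1$, the level of regularity in \cite{WZ}, the bound is $O(\eps^{-3/2})$. With $N_\mu$ parameters, $O(N_\mu+\sqrt{N_\mu}\,\eps^{-3/2})$ solves suffice for the subproblem even when every primal, adjoint, and sensitivity solve is counted separately. Third, we prove that the exponent $1+1/(2p)$ is optimal among deterministic projection-based methods.

Section~\ref{sec:form} states the problem and the assumptions. Section~\ref{sec:hyp} constructs the hyperreduced models and bounds their error. Section~\ref{sec:tr} presents the optimization method and its complexity, and Section~\ref{sec:lower} the lower bound. All proofs are in the appendices.

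\section{Problem formulation}\label{sec:form}
We first describe the HDM (Section~\ref{sec:gov}), and then the optimization problem and its regularity (Section~\ref{sec:opt}). Norms are Euclidean norms and the induced norms of linear and multilinear maps. A prime denotes the derivative with respect to all arguments, the subscripts $u$, $y$, $\mu$ on a function denote partial derivatives, and $P_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$.

\subsection{Governing equations}\label{sec:gov}
Let $\Cc\subset\R^{N_\mu}$ be a nonempty closed box, possibly unbounded, and let $\Dc\supset\Cc$ be open and convex. The HDM is the system $r(u,\mu)=0$ of $N_u$ equations in $N_u$ unknowns, with a continuously differentiable solution $u^\star:\Dc\to\R^{N_u}$. The residual, the objective $j$, and the $N_c$ side constraints $c$ are sums of continuously differentiable element contributions,
\[
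 r=\sum_{e=1}^{N_{\mathtt e}}r_e,\qquad j=\sum_{e=1}^{N_{\mathtt e}}j_e,\qquad c=\sum_{e=1}^{N_{\mathtt e}}c_e ,
\]
where the assembly operators are absorbed into $r_e$.

\subsection{Optimization formulation}\label{sec:opt}
With $\bar\jmath(\mu)=j(u^\star(\mu),\mu)$ and $\bar c(\mu)=c(u^\star(\mu),\mu)$, the problem of interest is
\begin{equation}\label{eq:prob}
 \underset{\mu\in\Cc}{\text{minimize}}\ \ \bar\jmath(\mu)\quad\text{subject to}\quad\bar c(\mu)=0 .
\end{equation}
Inequalities are included through slack variables. For a multiplier estimate $\theta$ and a penalty parameter $\tau$, the AL subproblem is
\begin{equation}\label{eq:sub}
 \underset{\mu\in\Cc}{\text{minimize}}\ \ f(\mu)=\ell(u^\star(\mu),\mu),\qquad \ell=j-\theta^Tc+\frac\tau2\norm{c}^2 .
\end{equation}
To treat both problems at once, let $q$ be a vector of $N_q$ outputs: $q=\ell$ for \eqref{eq:sub} and $q=(j,c)$ for \eqref{eq:prob}. Evaluating all partial derivatives at $(u^\star(\mu),\mu)$, define
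\[
 Q(\mu)=q(u^\star(\mu),\mu),\qquad A(\mu)=r_u,\qquad \Lambda(\mu)=A(\mu)^{-T}q_u^T .
\]
The columns of $\Lambda$ are the adjoint solutions, and $Q'=q_\mu-\Lambda^Tr_\mu$. For $w\in\R^{N_q}$, set
\[
 \chi(\mu,w)=P_\Cc\big(\mu-Q'(\mu)^Tw\big)-\mu .
\]
If $q=\ell$, then $\chi(\mu):=\chi(\mu,1)$ is the projected gradient used in \cite{WZ}. If $q=(j,c)$, we call $(\mu,\theta)$ an \emph{$\eps$-KKT pair} when $\mu\in\Cc$, $\norm{\chi(\mu,(1,-\theta))}\le\eps$, and $\norm{\bar c(\mu)}\le\eps$.

\begin{assume}\label{as:hdm}
There are an integer $p\ge1$, a constant $M\ge1$, and an open convex set $\Uc$ containing the closed unit ball about $u^\star(\mu)$ for every $\mu\in\Dc$, such that:
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item $r$ and $q$ are $p$ times differentiable on $\Uc\times\Dc$, and their derivatives of orders $1,\dots,p$ are $M$-Lipschitz;
\item $\norm{r'}\le M$ and $\norm{q_u}\le M$ on $\Uc\times\Dc$;
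\item $A(\mu)$ is invertible and $\norm{A(\mu)^{-1}}\le M$ for all $\mu\in\Dc$.
\end{enumerate}
\end{assume}

\begin{remark}
For $p=1$, Assumption~\ref{as:hdm} asks slightly more of the HDM than \cite{WZ} does: $r'$ is bounded, and Lipschitz continuity holds jointly in $(u,\mu)$ rather than in $u$ alone. On the other hand, $f$ need not be twice differentiable, and nothing is assumed about reduced models. In \cite{WZ} the reduced Jacobian is assumed invertible for every basis. For a linear HDM, this forces the symmetric part of $A$ to be definite, as one-column bases show.
\end{remark}

\section{Hyperreduction}\label{sec:hyp}
This section builds the model for one trust region: a stable projection (Section~\ref{sec:rom}), a quadrature rule (Section~\ref{sec:eqp}), and the resulting error estimate (Section~\ref{sec:err}). We fix a center $\mu_c\in\Cc$, a radius $\Delta\in(0,1]$, and an \emph{anchor} $\mu_a\in\Cc$, which is the last point at which sensitivities were computed. We write
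\begin{equation}\label{eq:delta}
 u_c=u^\star(\mu_c),\quad \Cc_\Delta=\{\mu\in\Cc:\norm{\mu-\mu_c}\le\Delta\},\quad
 t=\min\{1,\norm{\mu_c-\mu_a}+\Delta\},\quad \delta=t^{2p-1}\Delta .
\end{equation}

\subsection{Projection-based model reduction}\label{sec:rom}
Let $\Sc_0,\Sc_1\subset\R^{N_u}$ be any subspaces such that
\begin{itemize}
\item $\Sc_0$ contains the partial derivatives of $u^\star$ of orders $1,\dots,p$ at $\mu_a$;
\item $\Sc_1$ contains the columns of $\Lambda(\mu_c)$, and those of the partial derivatives of $\Lambda$ of orders $1,\dots,p-1$ at $\mu_a$.
\end{itemize}
Other vectors, such as the compressed snapshots of \cite{WZ}, may be added freely. The derivatives at the anchor cost
\[
 N_s=\binom{N_\mu+p}{p}-1+N_q\left[\binom{N_\mu+p-1}{p-1}-1\right]
\]
linear solves with the single matrix $A(\mu_a)$ or its transpose. We call these \emph{sensitivity solves}. For $p=1$ we have $N_s=N_\mu$, and they are the solves that \cite{WZ} performs once, at the starting point.

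Define the trial and test spaces
\begin{equation}\label{eq:spaces}
 \Wc_0=A(\mu_c)\Sc_0,\qquad \Wc_1=(I-P_{\Wc_0})\Sc_1,\qquad
 \Vc=\Sc_0+A(\mu_c)^T\Wc_1,\qquad \Wc=\Wc_0+\Wc_1 ,
\end{equation}
with orthonormal bases $\Phi$ of $\Vc$ and $\Psi$ of $\Wc$. This requires no further solves. It is a form of supremizer enrichment \cite{RV}, close to the saddle point construction of \cite{ZBN}.

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{as:hdm}, $\Sc_0\subset\Vc$, $\Sc_1\subset\Wc$, the two spaces have a common dimension $n\le\dim\Sc_0+\dim\Sc_1$, and $\norm{(\Psi^TA(\mu_c)\Phi)^{-1}}\le3M^3$.
\end{lemma}
\begin{proof}See \ref{app:err}.\end{proof}

The reduced residual and outputs, as functions of $y\in\R^n$ and $\mu$, are
\[
 \hat R(y,\mu)=\big(\Psi^Tr(u_c+\Phi y,\mu),\ q(u_c+\Phi y,\mu)\big).
\]

\subsection{Empirical quadrature on the trust region}\label{sec:eqp}
Let $\hat R_e(y,\mu)$ denote $(\Psi^Tr_e,j_e,c_e)$ evaluated at $(u_c+\Phi y,\mu)$. For weights $\rho\ge0$, set $(\tilde r,\tilde\jmath,\tilde c)=\sum_e\rho_e\hat R_e$. Form $\tilde q$ from $(\tilde\jmath,\tilde c)$ as $q$ is formed from $(j,c)$, and let $\tilde R=(\tilde r,\tilde q)$. We require
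\begin{equation}\label{eq:eqp}
 \|\tilde R-\hat R\|\le\delta\quad\text{and}\quad\|\tilde R'-\hat R'\|\le\delta
 \qquad\text{on}\qquad \Nc=\{y:\norm{y}\le\sqrt\Delta\}\times\Cc_\Delta .
\end{equation}
These are accuracy constraints of the kind used in \cite{YP,WZ}, imposed on a neighborhood of the center. They always hold for $\rho=\mathbf 1$, and all our upper bounds hold for any weights that satisfy them. A standard importance sampling argument gives admissible rules whose size depends on the mesh only through a sum of elemental bounds.

\begin{lemma}\label{lem:sample}
Let $q=(j,c)$, and let $g_e$ be the vector of all entries of $\hat R_e$ and $\hat R_e'$. Suppose that $g_e$ is bounded by $M_e>0$ and $M_e$-Lipschitz on $\Nc$, and that $\delta\le\bar M:=\sum_eM_e$. Given $\gamma\in(0,1)$, draw
\[
 n_\rho\ge32(\bar M/\delta)^2\big[(n+N_\mu)\log(1+16\bar M/\delta)+\log(1/\gamma)\big]
\]
elements independently with probabilities $M_e/\bar M$. Let $\rho_e$ be $\bar M/(n_\rho M_e)$ times the number of draws of $e$. Then $\rho$ has at most $n_\rho$ nonzero entries and satisfies \eqref{eq:eqp} with probability at least $1-\gamma$.
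\end{lemma}
\begin{proof}See \ref{app:err}.\end{proof}

For $q=\ell$, one applies the lemma with $\delta$ divided by a constant depending on $\theta$, $\tau$, and bounds for $c$ and $c'$.

\subsection{Error estimation}\label{sec:err}
We call the hyperreduced model \emph{regular} if, for every $\mu\in\Cc_\Delta$, the map $\tilde r(\cdot,\mu)$ has exactly one zero $\tilde y(\mu)$ in the ball $\norm y\le\sqrt\Delta$, this zero is interior, and $\tilde r_y$ is invertible there. By the implicit function theorem, $\tilde Q(\mu)=\tilde q(\tilde y(\mu),\mu)$ is then continuously differentiable.

\begin{theorem}\label{thm:err}
Under Assumption~\ref{as:hdm}, there are $\bar\Delta\in(0,1]$ and $K_0\ge1$, depending only on $M$ and $p$, with the following property. If $\Delta\le\bar\Delta$ and \eqref{eq:eqp} holds, then the hyperreduced model is regular and
\begin{equation}\label{eq:err}
 \|\tilde Q'(\mu)-Q'(\mu)\|\le K_0\,t^{2p-1}\Delta=K_0\,\delta\qquad\text{for all }\mu\in\Cc_\Delta .
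\end{equation}
\end{theorem}
\begin{proof}See \ref{app:err}.\end{proof}

If $\mu_a=\mu_c$, the bound is $K_0\Delta^{2p}$. In particular, for $p=1$ the gradient error is $O(\Delta^2)$ although $Q'$ is merely Lipschitz.

\section{Augmented Lagrangian trust-region method based on superconvergent models}\label{sec:tr}
We now use these models to solve bound-constrained problems, including \eqref{eq:sub} (Section~\ref{sec:inner}), and then embed the solver in an outer loop for \eqref{eq:prob} (Section~\ref{sec:outer}).

\subsection{A trust-region method for bound-constrained problems}\label{sec:inner}
Consider the minimization of $F=\varphi\circ Q$ over $\Cc$, where $\varphi:\R^{N_q}\to\R$ is a known continuously differentiable function with $\norm{\nabla\varphi}\le Y$ for some $Y\ge1$. Subproblem \eqref{eq:sub} is the case $q=\ell$, $\varphi(z)=z$, $Y=1$. At the center $\mu_k$ with radius $\Delta_k$, a regular hyperreduced model defines
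\[
 Q_k(\mu)=Q(\mu_k)+\tilde Q(\mu)-\tilde Q(\mu_k),\qquad m_k=\varphi\circ Q_k,\qquad
 \chi_k(\mu)=P_\Cc(\mu-\nabla m_k(\mu))-\mu
\]
on the trust region $\Cc_{\Delta_k}$. Given a tolerance $\omega\in(0,1]$, we replace the Cauchy decrease condition by the requirement that the candidate $\check\mu_k\in\Cc_{\Delta_k}$ satisfy at least one of
\begin{align}
 &\norm{\chi_k(\check\mu_k)}\le\omega/2\quad\text{and}\quad m_k(\check\mu_k)\le m_k(\mu_k),\label{eq:s1}\\
 &m_k(\mu_k)-m_k(\check\mu_k)\ge\omega\Delta_k/8 .\label{eq:s2}
\end{align}
Finitely many projected gradient steps on $m_k$ produce such a point (Lemma~\ref{lem:step}), and they involve no HDM solves. Algorithm~\ref{alg:inner} states the method.

\begin{algorithm}[ht]
\caption{Trust-region method with superconvergent hyperreduced models}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE $\mu_0\in\Cc$, $\omega\in(0,1]$, $\eta\in(0,1)$, lag $\sigma\ge1$. Set $k=0$ and $\Delta_0=1$, and compute $u^\star(\mu_0)$ and $\Lambda(\mu_0)$.
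\STATE \textbf{Anchor update:} If $k=0$ or $\norm{\mu_k-\mu_a}>\sigma\Delta_k$, set $\mu_a=\mu_k$ and perform the sensitivity solves.
\STATE \textbf{Model update:} With $\mu_c=\mu_k$ and $\Delta=\Delta_k$, form the spaces \eqref{eq:spaces} and weights satisfying \eqref{eq:eqp}. If the model is not regular, declare the iteration unsuccessful and go to Step 6.
\STATE \textbf{Step computation:} Find $\check\mu_k\in\Cc_{\Delta_k}$ satisfying \eqref{eq:s1} or \eqref{eq:s2}. Compute $u^\star(\check\mu_k)$ and $\Lambda(\check\mu_k)$.
\STATE \textbf{Termination:} Let $z=Q_k(\check\mu_k)$ and $w=\nabla\varphi(z)$. Return $\mu_{\rm out}=\check\mu_k$ and $w$ if
\begin{equation}\label{eq:stop}
 \norm{\chi(\check\mu_k,w)}\le\omega\qquad\text{and}\qquad\norm{z-Q(\check\mu_k)}\le\omega .
\end{equation}
\STATE \textbf{Step acceptance:} The iteration is successful if \eqref{eq:s2} holds and $F(\mu_k)-F(\check\mu_k)\ge\eta\,[m_k(\mu_k)-m_k(\check\mu_k)]$.
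\STATE \textbf{Update:} If successful, set $\mu_{k+1}=\check\mu_k$ and choose $\Delta_{k+1}\in[\Delta_k,\min\{2\Delta_k,1\}]$. Otherwise set $\mu_{k+1}=\mu_k$ and $\Delta_{k+1}=\Delta_k/2$. Increase $k$ and go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inner}
Suppose that Assumption~\ref{as:hdm} holds and that $F$ is bounded below on $\Cc$. Then Algorithm~\ref{alg:inner} terminates. With
\[
 \Theta=\min\Big\{\frac Y\omega,\ \sigma^{1-\frac1{2p}}\Big(\frac Y\omega\Big)^{\frac1{2p}}\Big\},\qquad
 G=F(\mu_0)-\max\Big\{\inf_\Cc F,\ F(\mu_{\rm out})-Y\omega\Big\},
\]
it uses at most
\[
 K\Big(\frac{G\,\Theta}{\omega}+\log(2\Theta)\Big)\ \text{ iterations}\qquad\text{and}\qquad
 1+K\frac{G\,\Theta}{\sigma\omega}\ \text{ anchors},
\]
where $K$ depends only on $M$, $p$, and $\eta$.
\end{theorem}
\begin{proof}See \ref{app:tr}.\end{proof}

Specializing to the AL subproblem gives the counterpart of \cite[Theorem~3]{WZ}.

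\begin{corollary}\label{cor:sub}
Suppose that Assumption~\ref{as:hdm} holds for $q=\ell$ and that $G_0=f(\mu_0)-\inf_\Cc f<\infty$. For $\eps\in(0,1]$, Algorithm~\ref{alg:inner} with $\omega=\eps$ returns a point with $\norm{\chi(\mu_{\rm out})}\le\eps$. Moreover, with $K$ depending only on $M$, $p$, and $\eta$:
\begin{enumerate}[label=(\alph*)]
\item If $\sigma=1$, the HDM is solved at no more than $K\big(G_0\,\eps^{-1-\frac1{2p}}+\log(2/\eps)\big)$ parameter values.
\item If $\sigma=N_s$, the total number of primal, adjoint, and sensitivity solves is at most
\[
 N_s+K\Big(G_0\min\big\{N_s^{1-\frac1{2p}}\eps^{-1-\frac1{2p}},\ \eps^{-2}\big\}+\log(2/\eps)\Big).
\]
For $p=1$, the minimum equals $\min\{\sqrt{N_\mu}\,\eps^{-3/2},\eps^{-2}\}$.
\item If the algorithm is restarted from its output with $\omega=1,\frac12,\frac14,\dots$ and fixed $\sigma$, then the most recent output after $k$ iterations in total satisfies $\norm{\chi}=O(k^{-2p/(2p+1)})$.
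\end{enumerate}
\end{corollary}
\begin{proof}See \ref{app:tr}.\end{proof}

\begin{remark}
Some change to the method of \cite{WZ} is unavoidable. That method minimizes a quadratic expansion of the hyperreduced objective. If $r(u,\mu)=u$, $\ell$ is independent of $u$, and $\rho=\mathbf 1$, it sees only values and derivatives of $f$ at the points it visits. The $\eps^{-2}$ lower bound of \cite{CDHS} therefore applies to it when $p=1$.
\end{remark}

\begin{remark}
Algorithm~\ref{alg:inner} does not use $M$, $K_0$, or $\bar\Delta$. Nor must regularity be verified in practice. The proof relies on the model only when $\Delta_k\le\bar\Delta$, in which case a contractive chord iteration solves the reduced equations. For larger radii one may use any computed reduced solutions, and declare the iteration unsuccessful if the reduced solver fails.
\end{remark}

\subsection{Augmented Lagrangian framework}\label{sec:outer}
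For $q=\ell$ the constant $M$ grows with $\tau$. To remove this dependence we take $q=(j,c)$, at the price of $1+N_c$ adjoint solves per iteration, and move the penalty into $\varphi$. At major iteration $i$, let
\begin{equation}\label{eq:phi}
 \varphi_i(z_j,z_c)=z_j+\max_{\norm{\vartheta}\le Y_i}\Big\{-\vartheta^Tz_c-\frac1{2\tau_i}\norm{\vartheta-\theta_i}^2\Big\}.
\end{equation}
The maximizer $\vartheta$ is the projection of $\theta_i-\tau_iz_c$ onto the ball of radius $Y_i$, and $\nabla\varphi_i=(1,-\vartheta)$. Hence $\varphi_i\circ Q$ equals the AL function \eqref{eq:sub} wherever $\norm{\theta_i-\tau_i\bar c}\le Y_i$, and elsewhere it grows like an exact penalty, as in \cite{CGT}. Algorithm~\ref{alg:outer} combines this with the usual multiplier update and a feasibility test of the type in \cite{ABMS}.

\begin{algorithm}[ht]
\caption{Augmented Lagrangian outer loop}\label{alg:outer}
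\begin{algorithmic}[1]
\REQUIRE $\mu^0\in\Cc$, $\eps\in(0,1]$, $\tau_0\ge1$, $a>1$. Set $i=0$, $\theta_0=0$, $Y_0=1$.
\STATE \textbf{Subproblem:} Run Algorithm~\ref{alg:inner} from $\mu^i$ with $\varphi=\varphi_i$ and $\omega=\eps/2$. Denote its output by $\mu^{i+1}$ and $w=(1,-\theta_{i+1})$.
\STATE \textbf{Termination:} If $\norm{\bar c(\mu^{i+1})}\le\eps$, return $(\mu^{i+1},\theta_{i+1})$.
\STATE \textbf{Update:} Set $Y_{i+1}=\max\{Y_i,2\norm{\theta_{i+1}}\}$. Set $\tau_{i+1}=\tau_i$ if $\norm{\bar c(\mu^{i+1})}\le\frac12\min_{l\le i}\norm{\bar c(\mu^l)}$, and $\tau_{i+1}=a\tau_i$ otherwise. Increase $i$ and go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{assume}\label{as:cq}
On $\Cc$, $\bar\jmath$ is bounded below and $\norm{\bar c}\le c_{\max}$. There are $\bar\omega,\bar Y>0$ such that $\mu\in\Cc$ and $\norm{\chi(\mu,(1,-\theta))}\le\bar\omega$ imply $\norm\theta\le\bar Y$.
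\end{assume}

\begin{remark}
Assumption~\ref{as:cq} holds if $\Cc$ is compact and the Mangasarian--Fromovitz condition holds throughout $\Cc$, in the sense that $\bar c'(\mu)^T\theta$ lies in the normal cone $N_\Cc(\mu)$ only for $\theta=0$. Indeed, the vector $\chi=\chi(\mu,(1,-\theta))$ satisfies $\bar c'(\mu)^T\theta-\nabla\bar\jmath(\mu)-\chi\in N_\Cc(\mu+\chi)$. Along a sequence with $\chi\to0$ and $\norm\theta\to\infty$, dividing by $\norm\theta$ and passing to a convergent subsequence would contradict the condition.
\end{remark}

\begin{theorem}\label{thm:outer}
Suppose that Assumptions~\ref{as:hdm} and~\ref{as:cq} hold for $q=(j,c)$, and let $0<\eps\le\min\{1,\bar\omega\}$. Then Algorithm~\ref{alg:outer} returns an $\eps$-KKT pair after $O(\log(2/\eps))$ major iterations. In total, it uses
\[
 O\big(\sigma^{1-\frac1{2p}}\eps^{-1-\frac1{2p}}\big)\ \text{ trust-region iterations}\quad\text{and}\quad
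 O\big(\log(2/\eps)+\sigma^{-\frac1{2p}}\eps^{-1-\frac1{2p}}\big)\ \text{ anchors}.
\]
The constants depend only on $M$, $p$, $\eta$, $a$, $\bar Y$, $c_{\max}$, and $\bar\jmath(\mu^0)-\inf_\Cc\bar\jmath$. In particular, they do not depend on $\tau_0$ or on how large the penalty parameter becomes.
\end{theorem}
\begin{proof}See \ref{app:tr}.\end{proof}

\section{Optimality of the complexity bound}\label{sec:lower}
Black-box lower bounds do not apply to reduced-order methods, because a reduced model can be queried far from the points at which the HDM was solved. We therefore specify what such a method may know. Let $q=\ell$ and $\Cc=\Dc=\R^{N_\mu}$, and let $\Uc=\R^{N_u}$.

Given query points $\mu^1,\dots,\mu^k$, let $\Vc_k$ be the smallest subspace that contains the values and all existing partial derivatives of $u^\star$ and $\Lambda$ at these points, and that is invariant under $A(\mu^l)$ and $A(\mu^l)^T$ for $l\le k$. A \emph{projection-based method} starts at $\mu^1=0$ and chooses $\mu^{k+1}$ as a deterministic function of
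\begin{enumerate}[label=(\roman*)]
\item the germs of $u^\star$, $\Lambda$, and $A$ at $\mu^1,\dots,\mu^k$;
\item the entire map $(v,\mu)\mapsto\big(P_{\Vc_k}r(v,\mu),\ \ell(v,\mu)\big)$ on $\Vc_k\times\R^{N_\mu}$.
\end{enumerate}
Its output counts as its last query. Such a method obtains sensitivities of every order for free. It may also minimize globally, at no cost, any Galerkin or Petrov--Galerkin model on subspaces of $\Vc_k$. Deterministic implementations of Algorithm~\ref{alg:inner} and of the method of \cite{WZ}, with snapshot bases and exact quadrature, belong to this class.

\begin{theorem}\label{thm:lower}
For every $p\ge1$ there is a constant $M_p$ with the following property. For every $0<\eps\le\frac12\,8^{-2p}$ and every projection-based method, there is a problem satisfying Assumption~\ref{as:hdm} with $M=M_p$ and $f(0)-\inf f\le4$ on which
\[
 \|\nabla f(\mu^k)\|>\eps\qquad\text{for all}\quad k\le2^{-2p-5}\,(2\eps)^{-1-\frac1{2p}} .
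\]
\end{theorem}
\begin{proof}See \ref{app:lower}.\end{proof}

Together with Corollary~\ref{cor:sub}(a), this shows that the dimension-independent complexity of projection-based optimization has exact order $\eps^{-1-1/(2p)}$. For $p=1$ the order is $\eps^{-3/2}$.

\begin{remark}
As in \cite{CDHS}, the dimension of the hard problem grows as $\eps\to0$. Theorem~\ref{thm:lower} does not show that the factor $\sqrt{N_\mu}$ in Corollary~\ref{cor:sub}(b) is optimal, and in very small fixed dimension grid-based methods have better exponents \cite{Vav}. The theorem also does not cover randomized methods, or methods that evaluate the unprojected residual away from the query points.
\end{remark}

\section{Conclusion}
We replaced the subsequential convergence theorem of \cite{WZ} by a complexity bound of optimal order for a modified method, removed the stability and curvature assumptions on the reduced models, and extended the result to the constrained problem. The main modifications are to minimize the hyperreduced objective itself, to refresh the sensitivities occasionally, to stabilize the projection, and to impose quadrature accuracy on the whole trust region.

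The analysis counts HDM solves only, and we report no numerical experiments. The sample size in Lemma~\ref{lem:sample} is a worst-case bound, and cheaper ways to enforce \eqref{eq:eqp} deserve study. The optimal dependence of the total number of linear solves on $N_\mu$ also remains open.

\appendix

\section{Proof of the complexity bounds}\label{app:tr}

\begin{lemma}\label{lem:step}
If the model at iteration $k$ is regular, then finitely many projected gradient steps on $m_k$, started at $\mu_k$, give a point of $\Cc_{\Delta_k}$ that satisfies \eqref{eq:s1} or \eqref{eq:s2}.
\end{lemma}
\begin{proof}
At an iterate $x$ that satisfies neither condition, let $x(s)=P_\Cc(x-s\nabla m_k(x))$. Move to $x(s)$ for the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{eq:ls}
 \norm{x(s)-x}\le\Delta_k/2,\qquad m_k(x)-m_k(x(s))\ge\tfrac\omega4\norm{x(s)-x}.
\end{equation}
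Since \eqref{eq:s2} fails at $x$, the second inequality, summed over the earlier steps, shows that the path from $\mu_k$ to $x$ has length less than $\Delta_k/2$. Hence the next iterate lies in $\Cc_{\Delta_k}$. Since $m_k$ decreases along the path and \eqref{eq:s1} fails, $\norm{\chi_k(x)}>\omega/2$.

For $0<s\le1$, the standard projection inequalities \cite{CM} give $\norm{x(s)-x}\ge s\norm{\chi_k(x)}$ and
\[
 \nabla m_k(x)^T(x-x(s))\ge\norm{x(s)-x}^2/s\ge\tfrac\omega2\norm{x(s)-x}.
\]
The gradient $\nabla m_k$ is bounded and uniformly continuous on the compact set $\Cc_{\Delta_k}$. Thus \eqref{eq:ls} holds for all $s$ below a positive threshold independent of $x$. The step lengths are therefore bounded away from zero, and the process stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Let $\delta_k$ be the tolerance \eqref{eq:delta} at iteration $k$. After Step 1 we have $t\le\min\{1,2\sigma\Delta_k\}$, so
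\[
 \delta_k\le\min\{\Delta_k,\ (2\sigma)^{2p-1}\Delta_k^{2p}\}.
\]
Set $\kappa=\min\{\bar\Delta,(1-\eta)/(2^{2p+2}K_0)\}$ and $\Delta_*=\kappa/\Theta$, and note that $\Theta\ge1$.

We first show that an iteration with $\Delta_k\le\Delta_*$ terminates or is successful. Its model is regular by Theorem~\ref{thm:err}. Whichever term attains the minimum in $\Theta$, we have $\delta_k\le2^{2p-1}\kappa\,\omega/Y$. By \eqref{eq:err} and $Q_k(\mu_k)=Q(\mu_k)$, it follows that on $\Cc_{\Delta_k}$
\begin{equation}\label{eq:good}
 Y\norm{Q_k'-Q'}\le(1-\eta)\,\omega/8,\qquad Y\norm{Q_k-Q}\le(1-\eta)\,\omega\Delta_k/8 .
\end{equation}
In particular, the second test in \eqref{eq:stop} holds. Suppose that \eqref{eq:s1} holds. Since $\nabla m_k(\check\mu_k)=Q_k'(\check\mu_k)^Tw$ and $P_\Cc$ is nonexpansive, $\norm{\chi(\check\mu_k,w)}\le\omega/2+\omega/8$, and the algorithm terminates. Otherwise \eqref{eq:s2} holds, and
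\[
 |F(\check\mu_k)-m_k(\check\mu_k)|\le(1-\eta)\,\omega\Delta_k/8\le(1-\eta)\,[m_k(\mu_k)-m_k(\check\mu_k)] .
\]
As $m_k(\mu_k)=F(\mu_k)$, the iteration is successful unless it terminates. Consequently, $\Delta_k\ge\Delta_*/2$ for all $k$.

Now consider iterations $0,\dots,k-1$, none of them terminal. Suppose that $n_+$ are successful and $n_-$ unsuccessful, and let $D=F(\mu_0)-F(\mu_k)$. A successful iteration $l$ decreases $F$ by at least $\eta\omega\Delta_l/8$. Hence
\begin{equation}\label{eq:length}
 \sum_{l<k\ \text{successful}}\Delta_l\le\frac{8D}{\eta\omega},\qquad n_+\le\frac{16D}{\eta\omega\Delta_*} .
\end{equation}
From $\Delta_*/2\le\Delta_k\le2^{n_+-n_-}$ we get $n_-\le n_++\log_2(2/\Delta_*)$. Since $D\le F(\mu_0)-\inf_\Cc F$, the algorithm terminates.

Let $k$ be the terminal iteration. Both \eqref{eq:s1} and \eqref{eq:s2} imply $m_k(\check\mu_k)\le F(\mu_k)$, so \eqref{eq:stop} gives $F(\mu_{\rm out})\le F(\mu_k)+Y\omega$. Thus $D\le G$, which proves the iteration bound. Finally, consecutive anchors are more than $\sigma\Delta_*/2$ apart, and by \eqref{eq:length} the path through the centers has length at most $8G/(\eta\omega)$. There are therefore at most $1+16G/(\eta\omega\sigma\Delta_*)$ anchors.
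\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
Here $Y=w=1$ and $G\le G_0$. The initialization and each iteration use at most one primal and one adjoint solve. Each anchor adds $N_s$ solves at a point already visited. Parts (a) and (b) now follow from Theorem~\ref{thm:inner}. For (c), a run with tolerance $\omega$ increases $f$ by at most $\omega$, so every run has $G\le G_0+2$. Summing a geometric series, the runs with tolerances $1,\dots,2^{-i}$ take $O(2^{i(2p+1)/(2p)})$ iterations in total, and the last of them returns a point with $\norm\chi\le2^{-i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
By construction $\norm{\theta_i}\le Y_i$, so $\varphi_i(z_j,0)=z_j$. Since $\varphi_i$ is $Y_i$-Lipschitz in $z_c$, the function $F_i=\varphi_i\circ Q$ satisfies
\begin{equation}\label{eq:Fi}
 |F_i-\bar\jmath|\le Y_i\norm{\bar c} .
\end{equation}
Thus $F_i$ is bounded below, and every call to Algorithm~\ref{alg:inner} terminates. By \eqref{eq:stop} and Assumption~\ref{as:cq}, $\norm{\theta_i}\le\bar Y$ and $Y_i\le\hat Y:=\max\{1,2\bar Y\}$ for all $i$. Also by \eqref{eq:stop}, a returned pair is an $\eps$-KKT pair.

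Let $v_i=\norm{\bar c(\mu^{i+1})}$. We divide the nonterminal major iterations, for which $v_i>\eps$, into three groups.
\begin{enumerate}[label=(\roman*)]
\item Those with $\norm{\theta_{i+1}}=Y_i$. Each doubles $Y_i$, so there are at most $\log_2\hat Y$ of them.
\item The remaining ones with $\tau_{i+1}=\tau_i$. Each at least halves the smallest violation seen so far, so the $l$th has $v_i\le2^{-l}c_{\max}$.
\item All others. The projection defining $\vartheta$ in \eqref{eq:phi} is then inactive, so $\theta_{i+1}=\theta_i-\tau_iz_c$ with $\norm{z_c-\bar c(\mu^{i+1})}\le\eps/2<v_i/2$. Hence $v_i\le2\norm{z_c}\le2\hat Y/\tau_i$. Each of these iterations multiplies the penalty by $a$, so the $l$th has $v_i\le2\hat Ya^{1-l}$.
\end{enumerate}
It follows that there are $O(\log(2/\eps))$ major iterations and that $\sum_iv_i=O(1)$.

Apply Theorem~\ref{thm:inner} to the $i$th call with $Y=1+\hat Y$, and let $G_i$ be the corresponding value of $G$. By \eqref{eq:Fi},
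\[
 G_i\le\bar\jmath(\mu^i)-\bar\jmath(\mu^{i+1})+\hat Y\big(\norm{\bar c(\mu^i)}+\norm{\bar c(\mu^{i+1})}\big)+(1+\hat Y)\,\eps .
\]
The first difference telescopes and $\eps\log(2/\eps)$ is bounded, so $\sum_iG_i=O(1)$. Summing the bounds of Theorem~\ref{thm:inner} gives the result, because the logarithmic terms in the iteration bound add up to $O(\log^2(2/\eps))=O(1/\eps)$.
\end{proof}

\section{Proof of the stability and error estimates}\label{app:err}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Write $A=A(\mu_c)$. The inclusions are immediate. Since $\Wc_1\perp A\Sc_0$, we have $A^T\Wc_1\perp\Sc_0$. Both sums in \eqref{eq:spaces} are therefore orthogonal, and both have dimension $\dim\Sc_0+\dim\Wc_1$.

Let $v=v_0+v_1$ with $v_0\in\Sc_0$ and $v_1=A^Tw_1$, $w_1\in\Wc_1$, and let $b=P_\Wc Av$. Then
\[
 \norm{v_1}^2=w_1^TAv=w_1^Tb\le M\norm{v_1}\norm b,
\]
so $\norm{v_1}\le M\norm b$. Since $Av_0=b-P_\Wc Av_1$, we get $\norm{v_0}\le M(1+M^2)\norm b$. Hence $\norm v\le3M^3\norm b$.
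\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $Z=\norm{\sum_e(\rho_e-1)g_e}$. It suffices to show that $Z\le\delta$ on $\Nc$. At a fixed point, $\sum_e\rho_eg_e$ is an average of $n_\rho$ independent vectors with mean $\sum_eg_e$ and norm at most $\bar M$. Thus $\mathbb EZ\le\bar M/\sqrt{n_\rho}\le\delta/4$. Changing one draw changes $Z$ by at most $2\bar M/n_\rho$, so the bounded differences inequality \cite{McD} gives
\[
 \mathbb P(Z>\delta/2)\le\exp\big(-n_\rho\delta^2/(32\bar M^2)\big).
\]
The set $\Nc$ lies in a ball of radius $2$, so it contains a $\delta/(4\bar M)$-net with at most $(1+16\bar M/\delta)^{n+N_\mu}$ points. With probability at least $1-\gamma$, we have $Z\le\delta/2$ on this net. Since $\sum_e\rho_eM_e=\bar M$, the function $Z$ is $2\bar M$-Lipschitz, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:err}]
Throughout, $K$ and the constants in $O(\cdot)$ depend only on $M$ and $p$. Let $\beta=3M^3$ and $\bar\Delta=(6\beta M^3)^{-2}$. We use repeatedly that $\delta\le t^p\Delta$ and $\Delta\le t\le1$.

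\emph{Step 1: regularity of the model.} Let $\hat A=\Psi^TA(\mu_c)\Phi$, so that $\|\hat A^{-1}\|\le\beta$. On $\Nc$,
\[
 \|\tilde r_y-\hat A\|\le\delta+M(\sqrt\Delta+\Delta)\le3M\sqrt\Delta\le\frac1{2\beta},\qquad
 \norm{\tilde r(0,\mu)}\le\delta+M\Delta\le2M\Delta .
\]
Hence $y\mapsto y-\hat A^{-1}\tilde r(y,\mu)$ is a $\frac12$-contraction on the ball $\norm y\le\sqrt\Delta$, and its values have norm at most $\frac12\sqrt\Delta+2\beta M\Delta<\sqrt\Delta$. The model is therefore regular. Moreover, $\|\tilde r_y^{-1}\|\le2\beta$, and for $(y,\mu)\in\Nc$,
\begin{equation}\label{eq:apost}
 \norm{y-\tilde y(\mu)}\le2\beta\norm{\tilde r(y,\mu)},\qquad\norm{\tilde y'(\mu)}\le2\beta(M+1).
\end{equation}

\emph{Step 2: smoothness of the state and adjoint.} Say that a map on $\Dc$ is of class $\mathcal B^i$ if its derivatives of orders $0,\dots,i$ are bounded and Lipschitz with constants $K$. This class is closed under products, and under inversion when the inverse is bounded by $K$. Let $z^\star(\mu)=(u^\star(\mu),\mu)$. From ${u^\star}'=-A^{-1}r_\mu$ we get $\|{u^\star}'\|\le M^2$. Hence $r'\circ z^\star$ and $q_u\circ z^\star$ are of class $\mathcal B^0$, and so are ${u^\star}'$ and $\Lambda$. If ${u^\star}'\in\mathcal B^{i-1}$ with $1\le i\le p-1$, the chain rule gives $r'\circ z^\star,\,q_u\circ z^\star\in\mathcal B^i$, and then ${u^\star}',\Lambda\in\mathcal B^i$. By induction, ${u^\star}',\Lambda\in\mathcal B^{p-1}$.

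\emph{Step 3: best approximation.} The Taylor polynomial of ${u^\star}'$ of degree $p-1$ at $\mu_a$ has range in $\Vc$. We use this polynomial when $t<1$, and boundedness when $t=1$. The same argument applies to $\Lambda'$ and $\Wc$ if $p\ge2$. Thus, on $\Cc_\Delta$,
\begin{equation}\label{eq:ba1}
 \|(I-P_\Vc){u^\star}'\|\le Kt^p,\qquad\norm{(I-P_\Wc)\Lambda'}\le Kt^{p-1}\quad(p\ge2).
\end{equation}
Integrating from $\mu_c$ and using $(I-P_\Wc)\Lambda(\mu_c)=0$ gives
\begin{equation}\label{eq:ba2}
 \norm{(I-P_\Vc)(u^\star-u_c)}\le Kt^p\Delta,\qquad\norm{(I-P_\Wc)\Lambda}\le Kt^{p-1}\Delta .
\end{equation}
For $p=1$, the last bound follows directly from the Lipschitz continuity of $\Lambda$.

\emph{Step 4: state and sensitivity errors.} Fix $\mu\in\Cc_\Delta$. From now on $u^\star$, $z^\star$, $A$, $\Lambda$, $\tilde y$, and their derivatives are evaluated at $\mu$. Set
\[
 \tilde u=u_c+\Phi\tilde y,\quad\tilde z=(\tilde u,\mu),\quad d=\tilde u-u^\star,\quad E=\Phi\tilde y'-{u^\star}',\quad
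 X=\begin{bmatrix}{u^\star}'\\I\end{bmatrix},\quad\tilde X=\begin{bmatrix}\Phi\tilde y'\\I\end{bmatrix}.
\]
The point $y^\circ=\Phi^T(u^\star-u_c)$ has norm at most $M^2\Delta\le\sqrt\Delta$. By \eqref{eq:eqp} and \eqref{eq:ba2}, $\norm{\tilde r(y^\circ,\mu)}\le\delta+Kt^p\Delta$. Then \eqref{eq:apost} and \eqref{eq:ba2} yield
\begin{equation}\label{eq:d}
 \norm d\le Kt^p\Delta .
\end{equation}
The identity $\tilde r(\tilde y(\mu),\mu)=0$, its derivative, and the chain rule for $\tilde Q$, combined with \eqref{eq:eqp} and \eqref{eq:apost}, give
\begin{equation}\label{eq:orth}
 \norm{\Psi^Tr(\tilde z)}\le\delta,\qquad\|\Psi^Tr'(\tilde z)\tilde X\|\le K\delta,\qquad\|\tilde Q'-q'(\tilde z)\tilde X\|\le K\delta .
\end{equation}
Because $r'(z^\star)X=0$, we have $r'(\tilde z)\tilde X=AE+O(\norm d)$. Hence $\norm{\Psi^TAE}\le Kt^p\Delta$. Now write $E=\Phi\Phi^TE-(I-P_\Vc){u^\star}'$. The matrix $\Psi^TA\Phi$ is within $M(M^2+1)\Delta\le1/(2\beta)$ of $\hat A$, so its inverse has norm at most $2\beta$. With \eqref{eq:ba1}, this gives $\norm{\Phi^TE}\le Kt^p$, and therefore
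\begin{equation}\label{eq:E}
 \norm E\le Kt^p,\qquad\|r'(\tilde z)\tilde X\|\le Kt^p .
\end{equation}

\emph{Step 5: the output derivative.} Let $L=q-\Lambda^Tr$, with $\Lambda=\Lambda(\mu)$ frozen. Then $L_u(z^\star)=0$ and $Q'=L'(z^\star)X$, so
\[
 q'(\tilde z)\tilde X-Q'=\underbrace{[L'(\tilde z)-L'(z^\star)]X}_{T_1}+\underbrace{L_u(\tilde z)E}_{T_2}+\underbrace{\Lambda^Tr'(\tilde z)\tilde X}_{T_3}.
\]
By \eqref{eq:orth}, it remains to bound each term by $K\delta$. First, $\norm{T_2}\le K\norm d\norm E\le Kt^{2p}\Delta\le K\delta$. Next, splitting $\Lambda$ with $P_\Wc$ and using \eqref{eq:ba2}, \eqref{eq:orth}, and \eqref{eq:E},
\[
 \norm{T_3}\le K\delta+Kt^{p-1}\Delta\cdot t^p\le K\delta .
\]
If $p=1$, then $\norm{T_1}\le K\norm d\le Kt\Delta=K\delta$, and the proof is complete.

If $p\ge2$, let $\xi\in\R^{N_\mu}$ be a unit vector. Since $L''$ is Lipschitz,
\[
 T_1\xi=L''(z^\star)[(d,0),X\xi]+O(\norm d^2).
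\]
With $d$ held fixed, the adjoint equation gives $q_u(z^\star(\nu))d=\Lambda(\nu)^Tr_u(z^\star(\nu))d$ for all $\nu\in\Dc$. Differentiating at $\nu=\mu$ in the direction $\xi$ yields
\[
 L''(z^\star)[(d,0),X\xi]=(\Lambda'\xi)^TAd=(\Lambda'\xi)^Tr(\tilde z)+O(\norm d^2).
\]
Split $\Lambda'\xi$ with $P_\Wc$, and use \eqref{eq:ba1}, \eqref{eq:orth}, and $\norm{r(\tilde z)}\le M\norm d$. By \eqref{eq:d},
\[
 \norm{T_1}\le K\big(\delta+t^{p-1}\norm d+\norm d^2\big)\le K\delta .\qedhere
\]
\end{proof}

\section{Proof of the lower bound}\label{app:lower}
We use the chain functions and adversarial rotations of \cite{CDHS}, which build on the resisting oracles of \cite{NY}. Two additions are needed. Each link of the chain is written as the product of a state component and an adjoint component, so that it is invisible to the reduced model until it has been reached. In addition, each completed block of links is transferred to a single state component, which keeps the adjoint bounded. The notation introduced below is local to this appendix, and $K$ depends only on $p$.

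\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: construction.} Let $H$ be the largest multiple of $8$ with $H\le(2\eps)^{-1/(2p)}$, so that $H\ge\frac12(2\eps)^{-1/(2p)}$. Set
\[
 h=1/H,\qquad B=H^{p+1},\qquad T=H^{2p+1},\qquad N_\mu=2T .
\]
Divide $\{1,\dots,T\}$ into $H^p$ consecutive blocks $I_b$ of size $B$. Fix smooth nondecreasing functions $\psi:\R\to[0,1]$ and $S:\R\to[-8,8]$ such that $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[1,\infty)$, $S(x)=x$ on $[-4,4]$, and $S'$ has compact support.

Given orthonormal vectors $v_1,\dots,v_T\in\R^{N_\mu}$, let $x_0=1$, $x_i=v_i^T\mu/h$, and
\[
 g_i=\psi(x_{i-1})\big(2+\tfrac14S(4x_i)\big)\in[0,4],\qquad a_b=\frac1B\sum_{i\in I_b}g_i\in[0,4].
\]
The state is a pair $(u,s)\in\R^T\times\R^{H^p}$. The residual is $r=(u-u^\star(\mu),\,s-s^\star(\mu))$, where
\[
 u_i^\star=h^{p+1}g_i,\qquad s_b^\star=a_b\,\psi(2a_b).
\]
Thus $A=I$. Define
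\[
 \alpha_b=\tfrac\pi2\psi(s_b),\qquad\Gamma_b(s)=\prod_{l<b}\sin^2\alpha_l,\qquad\varpi_b=\Gamma_b-\Gamma_{b+1},\qquad
 D_b=h^{p+1}\sum_{i\in I_b}S(u_i/h)\,\psi(2x_{i-1}).
\]
There are no side constraints, and the objective is
\begin{equation}\label{eq:hard}
 \ell(u,s,\mu)=\frac{h^{2p-1}}4\norm\mu^2-\sum_b\varpi_b(s)D_b(u,\mu)-h^p\sum_b\Gamma_{b+1}(s)S(s_b).
\end{equation}

\emph{Step 2: Assumption~\ref{as:hdm}.} We show that the state map and the two sums in \eqref{eq:hard} have derivatives of orders $k=1,\dots,p+1$ bounded by $K$. This suffices, because the first term of \eqref{eq:hard} is a quadratic that does not involve the state and has Hessian of norm at most $1$. By polarization, it is enough to bound $k$th derivatives along lines with unit direction.

Let $\xi\in\R^{N_\mu}$ be a unit vector. Put $\zeta_i=|v_{i-1}^T\xi|+|v_i^T\xi|$ with $v_0=0$, and $\beta_b=(\sum_{i\in I_b}\zeta_i^2)^{1/2}$, so that $\sum_b\beta_b^2\le4$. Then $|\partial_\xi^kg_i|\le Kh^{-k}\zeta_i^k$, which gives $\|\partial^k_\xi u^\star\|\le K$. It also gives
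\[
 |\partial_\xi a_b|\le Kh^{-1}B^{-1/2}\beta_b\le K\beta_b,\qquad
 |\partial_\xi^ka_b|\le Kh^{-k}B^{-1}\beta_b^k\le K\beta_b^k\quad(2\le k\le p+1).
\]
By the chain rule $|\partial_\xi^ks_b^\star|\le K\beta_b^k$, and hence $\|\partial_\xi^ks^\star\|\le K$.

The summands of $D_b$ depend on mutually orthogonal directions of $(u,\mu)$-space. Therefore $|D_b|\le8$, its gradient has norm at most $Kh^p\sqrt B\le K$, and its derivative of order $k\in\{2,\dots,p+1\}$ has norm at most $Kh^{p+1-k}\le K$.

Next, regard $\varpi_b=\cos^2\alpha_b\prod_{l<b}\sin^2\alpha_l$ as an entire function of $\alpha$. For complex $z$ we have $|\cos z|^2+|\sin z|^2=\cosh(2\operatorname{Im}z)\ge1$. For real $\alpha$, a real unit vector $\xi$, and $|z|\le1$, induction on the number of blocks then gives
\[
 \sum_b|\varpi_b(\alpha+z\xi)|\le\prod_b\cosh(2\xi_b\operatorname{Im}z)\le\mathrm e^2 .
\]
By Cauchy's formula, $\sum_b|\partial_\xi^k\varpi_b|\le k!\,\mathrm e^2$ for all $k\ge0$. The map $s\mapsto\alpha$ acts coordinatewise, and its derivatives of orders $1,\dots,p+1$ are bounded by $K$. Hence $s\mapsto(\varpi_b)_b$, as a map from $\ell^2$ to $\ell^1$, has derivatives of orders $0,\dots,p+1$ bounded by $K$. The Leibniz rule now bounds the derivatives of the first sum in \eqref{eq:hard}. Since $\Gamma_{b+1}=1-\sum_{l\le b}\varpi_l$, the second sum, with its factor $h^p$, is an average of $H^p$ functions whose derivatives are bounded by $K$.

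\emph{Step 3: the reduced objective.} At the solution of the HDM, we have $S(u_i^\star/h)=h^pg_i$ and $\psi(2x_{i-1})g_i=g_i$, so $D_b=h^pa_b$. If $a_b\ge\frac12$, then $s_b^\star=a_b$. If $a_b<\frac12$, then $\psi(s_b^\star)=\psi(a_b)=0$ and $\Gamma_{b+1}=0$. With $a=(a_b)_b$, it follows that
\[
 f(\mu)=\frac{h^{2p-1}}4\norm\mu^2-h^p\sum_b\Gamma_b(a)\,a_b .
\]
Thus $f(0)\le0$ and $f\ge-4$. We claim that
\begin{equation}\label{eq:large}
 v_T^T\mu=0\quad\Longrightarrow\quad\norm{\nabla f(\mu)}>h^{2p}/2\ge\eps .
\end{equation}
Let $i\ge1$ be the first index with $x_i<1$, and let $i\in I_b$. Then $g_l\ge3$ for $l<i$, so $\Gamma_b(a)=1$. Also $\psi(x_{i-1})=1$. All the functions $a_l$ and $\Gamma_l(a)$ are nonnegative and nondecreasing in $x_i$. Keeping only the contribution of $g_i$ to $\Gamma_b(a)a_b$ therefore gives
\[
 v_i^T\nabla f(\mu)\le h^{2p}\big(\tfrac12x_i-S'(4x_i)\big).
\]
If $-1\le x_i<1$, then $S'(4x_i)=1$. If $x_i<-1$, then $S'(4x_i)\ge0$. In both cases the right side is less than $-h^{2p}/2$, which proves \eqref{eq:large}.

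\emph{Step 4: the adversary.} We choose the vectors $v_i$ while the method runs. Let $\iota$ be the number fixed so far, initially zero. At each query, fix one more vector. If its block now contains $B/16$ fixed vectors, fix the rest of that block as well. Each new vector is chosen orthogonal to the earlier ones and to all queries so far, including the current one. A block lasts exactly $B/16$ queries, so the process continues for $T/16$ queries. The dimension $2T$ leaves room for all these choices.

Consider the situation just after the $k$th query has been processed. Call a completion $v_{\iota+1},\dots,v_T$ of the orthonormal system \emph{admissible} if it is orthogonal to $\mu^1,\dots,\mu^k$. We show by induction on $k$ that the information (i)--(ii) of Section~\ref{sec:lower} is the same for all admissible completions. Let $\Ec$ be the coordinate subspace of the state space corresponding to the $u_i$ with $i\le\iota$ and the $s_b$ with $I_b\subset\{1,\dots,\iota\}$.

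For an admissible completion, $x_i(\mu^k)=0$ for all $i\ge\iota$. In a neighborhood of $\mu^k$, therefore, $\psi(x_{i-1})=\psi(2x_{i-1})=0$ for $i>\iota$. For these $i$ we get $g_i=0$, $u_i^\star=0$, and $\partial\ell/\partial u_i=0$ in that neighborhood. If $I_b\not\subset\{1,\dots,\iota\}$, fewer than $B/16$ indices of $I_b$ are at most $\iota$. In the same neighborhood, then, $a_b\le\frac14$ and $s_b^\star=0$. Moreover $\partial\ell/\partial s_b=0$ there, because $\ell$ does not depend on $s_b$ in the region $s_b<\frac12$.

Thus the germs of the state and of the adjoint at $\mu^k$ take values in $\Ec$. The same holds at the earlier queries, because $\Ec$ grows and the set of admissible systems shrinks. Since $A=I$, we conclude that $\Vc_k\subset\Ec$.

On all of $\R^{N_\mu}$, the $\Ec$-components of the state depend only on $v_1,\dots,v_\iota$. Since $S(0)=0$, so does the restriction of $\ell$ to $\Ec\times\R^{N_\mu}$. These two maps determine the germs of the state and of the adjoint, the latter being the gradient of the restricted $\ell$ along $\Ec$. They therefore determine $\Vc_k$ and the map in (ii). This completes the induction.

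Consequently, on the problem defined by the final vectors, the method makes exactly the $T/16$ queries generated above. The vector $v_T$ is orthogonal to all of them, so \eqref{eq:large} applies to each. Finally, $T/16\ge2^{-2p-5}(2\eps)^{-1-1/(2p)}$.
\end{proof}

\end{document}
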